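\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Representation of All Differentially Algebraic Functions on Compact Sets by Quadratic Dynamical Systems with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ohtsuka proved that a differentially algebraic function is the exact terminal output of a driftless quadratic system, with a fixed initial state and the argument as a constant input, provided that the function is nonsingular and its domain is star-shaped at the origin. We remove both hypotheses on compact sets by admitting a drift term. Every analytic differentially algebraic function of any number of variables is, on every compact subset of its domain, the exact terminal output of a quadratic system with additive input, zero initial state, and linear output. Without drift, neither hypothesis can be deleted. We also obtain representations on the whole domain for functions on an interval with finitely many singular points, and for entire functions whose singular points lie on an algebraic hypersurface.
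\end{abstract}

\section{Introduction}

Computation with a nonlinear function usually begins by describing it with finitely many parameters. Flows of ordinary differential equations (ODEs) provide such descriptions, as in neural ODEs~\cite{Chen18}. The available guarantees mostly concern approximation, for instance by quadratic vector fields~\cite{Hanson25}, or exact embedding into flows of general vector fields~\cite{Kuehn23}. Polynomial ODEs reach all computable functions on compact intervals in the limit of infinite time~\cite{Bournez07}. The extended analog computer generates all analytic functions, but it solves boundary value problems for partial differential equations~\cite{Bartsch26}.

Ohtsuka~\cite{Ohtsuka25} obtained a guarantee that is exact, holds at a finite time, and uses finitely many parameters. In a \textit{fixed-initial-state constant-input dynamical system (FISCIDS)} representation, a value $\phi(\xi)$ is the output at time one of a driftless system $\dot z=F(z)\xi$ whose initial state does not depend on $\xi$. The main result of that paper~\cite[Theorem~4]{Ohtsuka25} states that $F$ can be chosen quadratic if $\phi$ is differentially algebraic (DA), its differential equations are \textit{nonsingular} throughout the domain, and the domain is \textit{star-shaped} at the origin.

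These hypotheses are restrictive. The usual equations for Bessel functions, for $\sin\xi/\xi$, and for radial solutions of elliptic equations are singular at the origin, although the solutions of interest are analytic there. In several variables, the singular points can form a hypersurface that cuts through the domain. Singular points are also the gap between DA functions and the solutions of polynomial differential systems, which have been studied as generable functions~\cite{Shannon41,Bournez17}, constructible differentially finite series~\cite{Bergeron90,Clemente24}, and Noetherian functions. The entire DA function $(e^\xi-1)/\xi$ is known to lie outside that class~\cite[Appendix~A]{Binyamini24}. We therefore ask:
\textit{Can a quadratic system represent a DA function exactly across its singular points, and on sets of arbitrary shape?}

We answer this question affirmatively for all compact sets, using systems of the form $\dot z=f(z)+B\xi$ with a single quadratic vector field $f$. We call these \textit{additive quadratic FISCIDS (AQ-FISCIDS)} representations. They are quadratic FISCIDS representations with one extra input held at the value one. Our results are as follows.
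\begin{enumerate}
\item Every DA function on any open subset of $\R^n$ has an AQ-FISCIDS representation on every compact subset of its domain (Theorem~\ref{th:main}). Nothing is assumed about the singular points or the topology of the set.
\item The drift is necessary. Without it, the statement fails if either nonsingularity or star-shapedness is deleted, even on compact sets (Theorem~\ref{th:drift}).
\item Every rational system with a fixed initial state and rational dependence on $\xi$ reduces to the additive quadratic form, provided that its denominators do not vanish along the trajectories (Theorem~\ref{th:normal}). Hence this form covers all functions treated in~\cite{Ohtsuka25}, on their whole domains.
\item One system suffices for the whole domain for DA functions on an interval with finitely many singular points, and for entire DA functions whose complex singular points lie on an algebraic hypersurface (Theorem~\ref{th:global}). On open sets with infinitely many components, one system need not suffice (Theorem~\ref{th:noncompact}).
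\end{enumerate}
We do not decide whether one system always suffices on a connected open set.

The idea is to compute $\phi(\xi)$ as a mean value over complex loops that stay away from the singular points. Such means are used in numerical analysis to evaluate functions of one variable near removable singularities~\cite{Kassam05}. Here the loops must start at points independent of $\xi$ and must miss a complex hypersurface for all $\xi$ simultaneously. They must also remain in a possibly very thin neighborhood of the real domain. We construct them from Bishop's special polyhedra~\cite{Bishop61} by a volume argument (Lemma~\ref{lm:loop}), and we recover $\phi$ by the residue form of Weil's formula~\cite{Weil35}.

Section~\ref{sec:rep} defines the representation and establishes its basic properties. Section~\ref{sec:DA} proves the main theorem, Section~\ref{sec:global} treats noncompact sets, and Section~\ref{sec:conclusion} gives concluding remarks.

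\textit{Notation and Terminology:}
A dot denotes $d/d\tau$, and $\ii=\sqrt{-1}$. We write $\|\cdot\|$ for the maximum norm on $\CC^n$, $\DD^n$ for its open unit ball, and $\Psi'$ for the Jacobian matrix of a map $\Psi$. For a multi-index $\nu$, $|\nu|$ is the sum of its entries, and $e_j$ is the $j$-th unit multi-index. A continuous map is \textit{proper} if preimages of compact sets are compact.

\section{Quadratic Dynamical System Representation with Additive Input}\label{sec:rep}

\subsection{Definition and Relation to the Driftless Form}

\begin{definition}[AQ-FISCIDS Representation]\label{def:AQ}
Let $A\subset\R^n$ and $\phi:A\to\R^m$. Consider
\begin{align}
\dot z(\tau)=f(z(\tau))+B\xi,\quad z(0)=0,\quad y(\tau)=Cz(\tau),\label{eq:AQ}
\end{align}
where $f:\R^N\to\R^N$ is a polynomial map of degree at most two and $B$, $C$ are constant real matrices. We call (\ref{eq:AQ}) an \textit{AQ-FISCIDS representation of $\phi$ on $A$} if, for each $\xi\in A$, its solution exists on $[0,1]$ and satisfies $y(1)=\phi(\xi)$.
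\end{definition}

The systems of~\cite{Ohtsuka25} have the form
\begin{align}
\dot z=F(z)(\xi-\xi_0),\quad z(0)=z_0,\quad y=h(z),\label{eq:driftless}
\end{align}
normally with $\xi_0=0$. They are called R-FISCIDS representations if $F$ and $h$ are rational without poles on the trajectories, and Q-FISCIDS representations if $F$ is at most quadratic and $h$ is affine. System (\ref{eq:AQ}) is the Q-FISCIDS system with $F(z)=[\,f(z)\ \ B\,]$ and input $(1,\xi)$. Thus it has one more input vector field than (\ref{eq:driftless}), while the $n$ vector fields multiplying $\xi$ are constant.

\subsection{Basic Properties}

The first theorem allows us to work with complex rational systems in the rest of the paper. Adjoining reciprocals and monomials is a standard technique~\cite{Kerner81,Ohtsuka05,Ohtsuka25}. We add two changes of time, which keep the initial state fixed and make the input additive.

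\begin{theorem}[Reduction to the Additive Quadratic Form]\label{th:normal}
Let $A\subset\R^n$, $\phi:A\to\R^m$, and $\eta_0\in\CC^{N_R}$. Let $g(\eta,\xi)$ be a polynomial map and $r(\eta,\xi)$ a scalar polynomial, both with complex coefficients. Suppose that, for every $\xi\in A$,
\begin{align}
\dot\eta=g(\eta,\xi)/r(\eta,\xi),\quad \eta(0)=\eta_0\label{eq:rational}
\end{align}
has a solution on $[0,1]$ along which $r\ne0$, and that $m$ fixed components of $\eta(1)$ form $\phi(\xi)$. Then $\phi$ has an AQ-FISCIDS representation on $A$. In particular, this holds if $\phi$ has an R-FISCIDS representation on $A$.
\end{theorem}

\begin{IEEEproof}
We first remove the denominator. The polynomial $r_0(\xi)=r(\eta_0,\xi)$ has no zero in $A$. The variable $\zeta=r_0(\xi)/r(\eta,\xi)$ satisfies $\zeta(0)=1$ and
\[
\dot\eta=\frac{\zeta g}{r_0},\qquad
\dot\zeta=-\frac{\zeta^3}{r_0^2}\frac{\partial r}{\partial\eta}\,g .
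\]
For real $\xi$, $q(\xi)=|r_0(\xi)|^4$ is a real polynomial that is positive on $A$. The real and imaginary parts of $(\eta,\zeta)$ therefore form a vector $x$ with $\dot x=\tilde g(x,\xi)/q(\xi)$, where $\tilde g$ is a real polynomial map.

Put $\gamma(\tau)=1/(1-\tau+\tau q)$ and $t(\tau)=\tau q\gamma(\tau)$. Then $t$ increases from $0$ to $1$ with $\dot t=q\gamma^2$, and $\tilde x(\tau)=x(t(\tau))$ satisfies
\begin{align}
\dot{\tilde x}=\gamma^2\tilde g(\tilde x,\xi),\qquad \dot\gamma=(1-q(\xi))\gamma^2 .\label{eq:poly}
\end{align}
This is a polynomial system with a fixed initial state, and $\tilde x(1)=x(1)$.

Next, let $d\ge1$ bound the total degree of (\ref{eq:poly}) in $(\tilde x,\gamma,\xi)$. Let $\mu(\tau)$ list all monomials in these variables of degree at most $d$, including $1$. The derivative of each monomial has degree at most $2d-1$, so
\[
\dot\mu=Q(\mu,\mu),\qquad \mu(0)=a(\xi),
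\]
where $Q$ is a constant symmetric bilinear map and $a$ is a polynomial map of degree at most $d$.

Finally, put $k=4d$ and take as states
\begin{align*}
\sigma_{j,\nu}&=\tau^j\xi^\nu, && |\nu|\le2d,\ \ \max\{1,2|\nu|-1\}\le j<k,\\
\chi_j&=\tau^j(\mu(\tau^k)-a), && 0\le j<k .
\end{align*}
All of them vanish at $\tau=0$. We have $\dot\sigma_{1,0}=1$ and $\dot\sigma_{1,e_l}=\xi_l$. If $|\nu|\ge2$ and $j=2|\nu|-1$, choose $l$ with $\nu_l\ge1$; then
$\dot\sigma_{j,\nu}=j\,\sigma_{j-2,\nu-e_l}\,\sigma_{1,e_l}$.
In all other cases, $\dot\sigma_{j,\nu}=j\sigma_{j-1,\nu}$. Furthermore,
\begin{align*}
\dot\chi_j={}&j\chi_{j-1}+kQ(\chi_j,\chi_{k-1})+2kQ(\chi_j,\tau^{k-1}a)\\
&+k\,\tau^j\cdot\tau^{k-1}Q(a,a),
\end{align*}
where the first term is absent for $j=0$. The entries of $\tau^{k-1}a$ and $\tau^{k-1}Q(a,a)$ are linear combinations of the $\sigma_{k-1,\nu}$, and $\tau^j$ is $1$ or $\sigma_{j,0}$. Hence the states obey an equation of the form (\ref{eq:AQ}). At $\tau=1$, the vector $\chi_0+\tau^{k-1}a$, which is linear in the states, equals $\mu(1)$ and thus contains $\phi(\xi)$.

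For the last assertion, append $h(z)$ to the state of (\ref{eq:driftless}) and use a common denominator.
\end{IEEEproof}

The next theorem shows that the hypotheses of~\cite[Theorem~4]{Ohtsuka25} cannot be deleted within the driftless class. Part (a) rests on the known arithmetic obstruction in~\cite[Appendix~A]{Binyamini24}.

\begin{theorem}[Necessity of Drift]\label{th:drift}
For any $\xi_0$, the following functions have no R-FISCIDS representation (\ref{eq:driftless}):
\begin{enumerate}
\item[(a)] the entire DA function $(e^\xi-1)/\xi$ on $[-\varepsilon,\varepsilon]$, for any $\varepsilon>0$;
\item[(b)] the nonsingular DA function $1/(\xi_1^2+\xi_2^2)$ on the annulus $1\le\xi_1^2+\xi_2^2\le2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose that a representation exists. Adjoining the reciprocals of the denominators to the state preserves the form (\ref{eq:driftless}), so we may assume that $F$ and $h$ are polynomial. Let $U$ be the open set of all $\xi$ whose trajectory $z(\tau;\xi)$ exists on $[0,1]$. The terminal output $y(1;\xi)$ is analytic on $U$. Since $z(\tau;\xi)=z(1;\xi_0+\tau(\xi-\xi_0))$, the set $U$ is star-shaped at $\xi_0$.

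In case (a), $\zeta(\xi)=z(1;\xi)$ solves $d\zeta/d\xi=F(\zeta)$. All derivatives of $h\circ\zeta$ at $0$ therefore lie in the ring $\mathcal R\subset\R$ generated by $1$, the entries of $\zeta(0)$, and the coefficients of $F$ and $h$. The $k$-th derivative is $1/(k+1)$, so every prime is invertible in $\mathcal R$. This is impossible, because the quotient of a finitely generated ring by a maximal ideal is a finite field.

In case (b), $U$ contains the unit circle and is star-shaped, so it contains the origin. The identity $(\xi_1^2+\xi_2^2)\,y(1;\xi)=1$ extends analytically to the connected set $U$, and it fails at the origin.
\end{IEEEproof}

\subsection{A First Illustration}

\begin{example}[A Removable Singularity]\label{ex:exp}
The function in Theorem~\ref{th:drift}(a) satisfies $\xi\phi'+(1-\xi)\phi=1$, which is singular at $\xi=0$. With drift, three states represent it on all of $\R$:
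\[
\dot z_1=\xi,\quad \dot z_2=1,\quad \dot z_3=2z_2+2z_1z_3,\quad y=z_3 .
\]
The solution with $z(0)=0$ is $z_1=\tau\xi$, $z_2=\tau$, and $z_3=\tau^2\phi(\tau^2\xi)$.
\end{example}

\section{AQ-FISCIDS Representations of DA Functions on Compact Sets}\label{sec:DA}

\subsection{DA Functions and the Main Theorem}

Example~\ref{ex:exp} relies on a special identity. The general case requires four lemmas. Lemma~\ref{lm:closure} gives rational differential equations outside a complex hypersurface. Lemmas~\ref{lm:polyhedron} and~\ref{lm:loop} produce paths that avoid this hypersurface, and Lemma~\ref{lm:trace} is used to recover the function from its values on those paths.

\begin{definition}[DA Function and Singular Points]\label{def:DA}
Let $\phi$ be a real analytic function on an open set $X\subset\R^n$, and write $\partial_j=\partial/\partial x_j$. As in~\cite{Ohtsuka25}, $\phi$ is \textit{DA} if there are nonzero real polynomials $p_j(x,Y_0,\ldots,Y_{\rho_j})$ such that
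\begin{align}
p_j(x,\phi,\partial_j\phi,\ldots,\partial_j^{\rho_j}\phi)=0,\qquad j=1,\ldots,n,\label{eq:ADE}
\end{align}
on $X$. For given equations (\ref{eq:ADE}), put
\[
S_j(x)=\frac{\partial p_j}{\partial Y_{\rho_j}}(x,\phi,\ldots,\partial_j^{\rho_j}\phi),\qquad S=S_1\cdots S_n .
\]
The zeros of $S$ are the \textit{singular points}. The function is \textit{nonsingular} if the equations can be chosen without singular points in $X$. A vector-valued function is DA if its components are.
\end{definition}

We use the same notation for holomorphic extensions of $\phi$. The second part of the following lemma is the computation of~\cite[Lemma~1]{Ohtsuka25}, carried out away from the singular points.

\begin{lemma}[Rational Closure Outside a Hypersurface]\label{lm:closure}
Let $\phi$ be holomorphic and satisfy equations (\ref{eq:ADE}) on a connected open set $\Omega\subset\CC^n$. Then the equations can be chosen so that $S\not\equiv0$. For any such choice, let $\alpha(x)$ list $x_1,\ldots,x_n$ and the derivatives $\partial^\nu\phi(x)$ with $0\le\nu_j\le\rho_j$ for all $j$. There are a polynomial $s$ with $s\circ\alpha=S$ and a rational matrix $G$, whose denominator is a power of $s$, such that
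\begin{align}
\alpha'(x)=G(\alpha(x))\quad\text{whenever } S(x)\ne0 .\label{eq:closure}
\end{align}
\end{lemma}

\begin{IEEEproof}
For each $j$, choose an equation $p_j$ of least total degree, allowing any order. It involves some $Y_l$, since a nonzero polynomial in $x$ cannot vanish on $\Omega$. Let $\rho_j$ be the largest such $l$. The polynomial $\partial p_j/\partial Y_{\rho_j}$ is nonzero and has smaller total degree, so $S_j\not\equiv0$. As $\Omega$ is connected, $S\not\equiv0$.

Differentiating (\ref{eq:ADE}) in $x_j$ expresses $\partial_j^{\rho_j+1}\phi$ as a polynomial in $x,\phi,\ldots,\partial_j^{\rho_j}\phi$ divided by $S_j$. Apply $\partial^\nu$ with $\nu_j=0$ and $\nu_l\le\rho_l$ for $l\ne j$. The result is a polynomial in $\alpha$ divided by a power of $S_j$. Every other entry of $\alpha'$ is $0$, $1$, or an entry of $\alpha$.
\end{IEEEproof}

The next lemma is a polynomial form, for real compact sets, of Bishop's theorem on special analytic polyhedra~\cite{Bishop61}. We include a short proof using his method of differences of high powers.

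\begin{lemma}[Polynomial Polyhedron]\label{lm:polyhedron}
Let $K\subset\R^n$ be nonempty and compact, and let $\Omega\subset\CC^n$ be an open set containing $K$. There are a polynomial map $\Psi:\CC^n\to\CC^n$ and a bounded open set $P$ with finitely many components such that $K\subset P\subset\Omega$ and $\Psi:P\to\DD^n$ is proper.
\end{lemma}

\begin{IEEEproof}
After scaling, assume $K\subset I=[-1,1]^n$. By the Weierstrass approximation theorem, there is a polynomial $g_0$ with $|g_0|\le1$ on $K$ and $|g_0|>4$ on the compact set $I\setminus\Omega$. Then $W=\Omega\cup\{|g_0|>4\}$ is an open neighborhood of $I$ in $\CC^n$.

The Chebyshev polynomials satisfy $T_\ell((t+t^{-1})/2)=(t^\ell+t^{-\ell})/2$. Hence $|T_\ell|\le1$ on $[-1,1]$, and the sets $\{|T_\ell|\le4\}\subset\CC$ shrink to $[-1,1]$ as $\ell\to\infty$. Fix $\ell>\deg g_0$ so large that the $n$-fold product of this set lies in $W$. Put $g_j(x)=T_\ell(x_j)$ for $j=1,\ldots,n$, and $\varrho=\max_{0\le j\le n}|g_j|$. Then $\varrho\le1$ on $K$, and $E=\{\varrho\le4\}$ is a compact subset of $\Omega$.

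For $k\ge3$, define
\[
\Psi^{(k)}_j=2^{-k}(g_j^k-g_0^k),\qquad j=1,\ldots,n .
\]
The open set $U_k=\{\|\Psi^{(k)}\|<1\}$ contains $K$. Let $P_k$ be the union of its finitely many components that meet $K$. We claim that $P_k\subset E$ for some $k$.

Otherwise, each $U_k$ contains a path $\Gamma_k\subset\{3\le\varrho\le4\}$ joining the levels $\varrho=3$ and $\varrho=4$. On $\Gamma_k$ we have $|g_j|^k<|g_0|^k+2^k$ for all $j$, so $|g_0|^k\ge3^k-2^k$ and
\[
|(g_j/g_0)^k-1|<\frac{2^k}{3^k-2^k}<\frac12 .
\]
The components of $\{t\in\CC:|t^k-1|<1/2\}$ have diameter $O(1/k)$. Thus each $g_j/g_0$ varies by $O(1/k)$ on $\Gamma_k$.

A subsequence of the $\Gamma_k$ converges in the Hausdorff metric to a compact connected set $\Gamma\subset E$ that meets both levels. On $\Gamma$ we have $|g_0|\ge3$, and there are constants $c_j$ with
\[
T_\ell(x_j)=c_jg_0(x),\qquad j=1,\ldots,n .
\]
These equations define a bounded algebraic set, as one sees by taking $j$ with $|x_j|=\|x\|$ and using $\deg g_0<\ell$. A bounded complex algebraic set is finite. Hence $\Gamma$ is one point and cannot meet both levels. This proves the claim.

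For such a $k$, set $\Psi=\Psi^{(k)}$ and $P=P_k$. The set $P$ is bounded and its boundary is disjoint from $U_k=\Psi^{-1}(\DD^n)$, so $\Psi:P\to\DD^n$ is proper.
\end{IEEEproof}

We now use three standard facts from several complex variables.
\begin{enumerate}
\item[(F1)] Let $P\subset\CC^n$ be a nonempty open set with finitely many components. A proper holomorphic map $P\to\DD^n$ is open, and its Jacobian determinant vanishes identically on no component. Its critical values form a nowhere dense analytic set $V$, and it is a finite covering over $\DD^n\setminus V$~\cite[Sec.~15.1]{Rudin80}.
\item[(F2)] A complex hypersurface $Z\subset P$ has locally finite $(2n-2)$-dimensional volume. Its volume in a ball of radius $\delta$ contained in $P$ and centered on $Z$ is at least $c_n\delta^{2n-2}$, where $c_n>0$ depends only on $n$ (Lelong's theorems~\cite[Secs.~14--15]{Chirka89}).
\item[(F3)] A function that is holomorphic outside a nowhere dense analytic set, and is locally square integrable across that set, extends holomorphically~\cite{Ohsawa02}.
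\end{enumerate}

The following lemma is the central step. Raising the components of $\Psi$ to the $k$-th power shrinks the image of $K$ exponentially in $k$, while it multiplies the number of sheets only by $k^n$. This leaves room for one circle whose perturbations serve every point of $K$.

\begin{lemma}[Loops Avoiding a Hypersurface]\label{lm:loop}
Let $K$, $\Omega$, and $P$ be as in Lemma~\ref{lm:polyhedron}. Let $S$ be holomorphic on $\Omega$ and not identically zero on any component. There are a polynomial map $\Pi$, proper from $P$ to $\DD^n$, and a point $b\in\DD^n$ such that, for every $\xi\in K$, the map
\begin{align}
u_\xi(w)=(1-w)\Pi(\xi)+wb\label{eq:disc}
\end{align}
has the following properties:
\begin{enumerate}
\item[(a)] $u_\xi(w)\in\DD^n$ for $|w|\le1$;
\item[(b)] if $|w|=1$, $x\in P$, and $\Pi(x)=u_\xi(w)$, then $S(x)\ne0$ and $\det\Pi'(x)\ne0$.
\end{enumerate}
\end{lemma}

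\begin{IEEEproof}
Take $\Psi$ from Lemma~\ref{lm:polyhedron}, and choose $0<r_0<r_1<r_2<r_3<1$ with $\|\Psi\|\le r_0$ on $K$. By (F1), the set $Z=\{x\in P:S(x)\det\Psi'(x)=0\}$ is empty or a hypersurface. By properness, $Z_0=\{x\in Z:\|\Psi(x)\|\le r_3\}$ is compact. Put $H=\Psi(Z_0)$.

For small $\delta>0$, consider a maximal $\delta$-separated subset of $Z_0$. The balls of radius $\delta/2$ about its points are disjoint and lie in a fixed compact subset of $P$. By (F2), there are $O(\delta^{2-2n})$ of them. Since $\Psi$ is Lipschitz on bounded sets, there is a constant $c$ such that, for all small $\delta$, the set $H$ is covered by at most $c\,\delta^{2-2n}$ balls of radius $\delta$.

For a positive integer $k$, put $\delta=2(r_0/r_1)^k$. We take $k$ so large that the covering estimate applies, $\delta\le\min\{1/2,r_3-r_2\}$, and $2r_0^k+r_2^k<1$. Let
\[
\mathcal V=\{v\in\CC^n:r_1\le|v_j|\le r_2,\ j=1,\ldots,n\}.
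\]
Call $v\in\mathcal V$ \textit{bad} if $\|e^{\ii\theta}\omega v-y\|\le\delta$ for some $y\in H$, some $\theta\in\R$, and some diagonal matrix $\omega$ whose diagonal entries are $k$-th roots of unity.

Fix at most $7/\delta$ angles that are $\delta$-dense modulo $2\pi$. If $v$ is bad, then $\|e^{\ii\theta'}\omega v-y'\|\le3\delta$ for one of these angles $\theta'$, one of the $k^n$ matrices $\omega$, and the center $y'$ of one of the covering balls. Multiplication by $e^{\ii\theta'}\omega$ is an isometry. Thus the bad points lie in a set of volume at most
\[
\frac7\delta\cdot k^n\cdot c\,\delta^{2-2n}\cdot(9\pi\delta^2)^n
=O\bigl(k^n(r_0/r_1)^k\bigr).
\]
This tends to zero, whereas $\mathcal V$ has a fixed positive volume. We can therefore fix $k$ and a point $v\in\mathcal V$ that is not bad. Define
\[
\Pi_j=\Psi_j^k,\qquad b_j=v_j^k,\qquad j=1,\ldots,n .
\]
The map $\Pi:P\to\DD^n$ is a composition of proper maps. Property (a) follows from $\|u_\xi(w)\|\le2r_0^k+r_2^k$.

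For (b), write $w=e^{\ii k\theta}$. The equation $\Pi(x)=u_\xi(w)$ gives
\[
\Psi_j(x)^k=(e^{\ii\theta}v_j)^k(1+\epsilon_j),\qquad
|\epsilon_j|\le 2r_0^k/r_1^k=\delta .
\]
Hence $\Psi_j(x)=\omega_je^{\ii\theta}v_j(1+\epsilon_j)^{1/k}\ne0$, where $\omega_j^k=1$ and the root is the principal one. The binomial series yields
\[
|(1+\epsilon_j)^{1/k}-1|\le1-(1-\delta)^{1/k}\le\delta .
\]
It follows that $\|\Psi(x)-e^{\ii\theta}\omega v\|\le\delta$, and in particular $\|\Psi(x)\|\le r_3$. Since $v$ is not bad, $\Psi(x)\notin H$, and so $x\notin Z$. Therefore $S(x)\ne0$ and
\[
\det\Pi'(x)=k^n\det\Psi'(x)\prod_{j=1}^n\Psi_j(x)^{k-1}\ne0 ,
\]
as required.
\end{IEEEproof}

For this map $\Pi$, define the polynomials $J(x)=\det\Pi'(x)$ and $D(x,\xi)=\det\Lambda(x,\xi)$, where
\[
\Lambda(x,\xi)=\int_0^1\Pi'(\xi+t(x-\xi))\,dt .
\]
Let $V$ be the set of critical values of $\Pi:P\to\DD^n$, and let $M$ be the number of sheets over $\DD^n\setminus V$. The next lemma is the classical residue form of Weil's formula~\cite{Weil35}.

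\begin{lemma}[Recovery from a Sum over a Fiber]\label{lm:trace}
If $\phi$ is holomorphic on $P$, then
\begin{align}
\Phi(y,\xi)=\sum_{x\in P,\ \Pi(x)=y}\frac{\phi(x)D(x,\xi)}{J(x)},\qquad y\notin V,\label{eq:trace}
\end{align}
extends holomorphically to $\DD^n\times\CC^n$, and $\Phi(\Pi(\xi),\xi)=\phi(\xi)$ for all $\xi\in P$.
\end{lemma}

\begin{IEEEproof}
For $g$ holomorphic on $P$, let $Tg(y)$ be the sum of $g(x)/J(x)$ over the fiber of $y$ in $P$. By (F1), $Tg$ is holomorphic on $\DD^n\setminus V$. The real Jacobian determinant of $\Pi$ is $|J|^2$. For compact $E\subset\DD^n$, the Cauchy--Schwarz inequality and a change of variables therefore give
\[
\int_{E\setminus V}|Tg|^2\le M\int_{P\cap\Pi^{-1}(E)}|g|^2<\infty .
\]
By (F3), $Tg$ extends to $\DD^n$. Applying this to the finitely many coefficients of $\phi(x)D(x,\xi)$ as a polynomial in $\xi$ extends $\Phi$.

We have $\Pi(x)-\Pi(\xi)=\Lambda(x,\xi)(x-\xi)$. Thus $D(x,\xi)=0$ if $\Pi(x)=\Pi(\xi)$ and $x\ne\xi$, while $D(\xi,\xi)=J(\xi)$. This proves the identity when $\Pi(\xi)\notin V$. Such points are dense in $P$ by (F1), and the general case follows by continuity.
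\end{IEEEproof}

\begin{theorem}[Exact Representation of All DA Functions on Compact Sets]\label{th:main}
Let $X\subset\R^n$ be open, let $\phi:X\to\R^m$ be DA, and let $K\subset X$ be compact. Then $\phi$ has an AQ-FISCIDS representation on $K$.
\end{theorem}

\begin{IEEEproof}
We construct a system (\ref{eq:rational}). Such systems can be stacked, so we may assume $m=1$. We may also assume $K\ne\emptyset$.

Extend $\phi$ holomorphically to a complex neighborhood of $X$, and let $\Omega$ be the union of the components of that neighborhood that meet $K$. Each component contains a nonempty open subset of $X$, so (\ref{eq:ADE}) holds on it by the identity theorem. Apply Lemma~\ref{lm:closure} on each component. This defines $\alpha$ and $G$ componentwise, together with a holomorphic function $S$ on $\Omega$ that vanishes identically on no component. Take $P$, $\Pi$, and $b$ from Lemmas~\ref{lm:polyhedron} and~\ref{lm:loop}.

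Let $\xi\in K$ and $w(\tau)=e^{2\pi\ii\tau}$. By Lemma~\ref{lm:loop}, the loop $u_\xi(w(\tau))$ lies in $\DD^n\setminus V$. It starts at $u_\xi(1)=b$. The fiber of $b$ in $P$ consists of $M$ points $b^{(1)},\ldots,b^{(M)}$, which do not depend on $\xi$. By the covering property, the loop has a smooth lift $x^{(l)}:[0,1]\to P$ starting at each $b^{(l)}$. At every time, these lifts list the whole fiber without repetition. Neither $S$ nor $J$ vanishes along them.

By Lemma~\ref{lm:loop}(a) and Lemma~\ref{lm:trace}, the function $w\mapsto\Phi(u_\xi(w),\xi)$ is holomorphic near the closed unit disc and equals $\phi(\xi)$ at $w=0$. The mean value property and (\ref{eq:trace}) give
\begin{align}
\phi(\xi)=\int_0^1\sum_{l=1}^M
\frac{\phi(x^{(l)}(\tau))\,D(x^{(l)}(\tau),\xi)}{J(x^{(l)}(\tau))}\,d\tau .\label{eq:mean}
\end{align}

Put $a^{(l)}(\tau)=\alpha(x^{(l)}(\tau))$, and let $\beta(\tau)$ be the integral in (\ref{eq:mean}) taken over $[0,\tau]$. Each lift stays in the component of $\Omega$ containing $b^{(l)}$; let $G_l$ be the matrix $G$ of that component. Differentiating $\Pi(x^{(l)})=u_\xi(w)$ and using (\ref{eq:closure}), we obtain
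\begin{align}
\left\{
\begin{aligned}
\dot w&=2\pi\ii\,w,\\
\dot a^{(l)}&=2\pi\ii\,w\,G_l(a^{(l)})\,\Pi'(x^{(l)})^{-1}\,(b-\Pi(\xi)),\\
\dot\beta&=\sum_{l=1}^M\phi(x^{(l)})D(x^{(l)},\xi)/J(x^{(l)}),
\end{aligned}
\right.\label{eq:system}
\end{align}
with $w(0)=1$, $a^{(l)}(0)=\alpha(b^{(l)})$, and $\beta(0)=0$. Both $x^{(l)}$ and $\phi(x^{(l)})$ are coordinates of the state $a^{(l)}$, so (\ref{eq:system}) is rational in the states and polynomial in $\xi$. Its denominators do not vanish along the trajectories, its initial state is independent of $\xi$, and $\beta(1)=\phi(\xi)$. Theorem~\ref{th:normal} completes the proof.
\end{IEEEproof}

\begin{remark}
In the terminology of~\cite{Ohtsuka25}, Theorem~\ref{th:main} says that, on any compact subset of its domain, a DA function is the slice $\xi\mapsto\tilde\phi(1,\xi)$ of a Q-FISCIDS-representable function $\tilde\phi$ of $n+1$ variables. By Theorem~\ref{th:drift}, the extra variable cannot be spared.
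\end{remark}

\subsection{Construction Steps and Dimension Bounds}\label{subsec:dim}

The construction has four steps: choose equations with $S\not\equiv0$, choose $\Pi$ and $b$, form (\ref{eq:system}), and apply Theorem~\ref{th:normal}. The only values of $\phi$ that enter the resulting system are the finitely many derivatives listed in $\alpha(b^{(1)}),\ldots,\alpha(b^{(M)})$.

Let $L=n+\prod_j(\rho_j+1)$, maximized over the components of $\Omega$. The complex dimension $N_R$ of (\ref{eq:system}) and the real dimension $N$ of (\ref{eq:AQ}) satisfy
\begin{align*}
N_R&\le2+ML,\qquad M\le\textstyle\prod_{j}\deg\Pi_j,\\
N&\le4d\left[\binom{2N_R+n+3+d}{d}+\binom{n+2d}{n}\right],
\end{align*}
where $d$ bounds the degree of (\ref{eq:poly}). The bound on $M$ is B\'ezout's inequality. The bound on $N$ counts the states $\chi_j$ and $\sigma_{j,\nu}$. The degree of $\Pi$ depends on $K$, $\Omega$, and $S$, and we give no explicit estimate for it.

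Near a single point $\xi_*\in X$, however singular, one sheet is enough. Choose a small $v\in\CC^n$ such that the disc $\{\xi_*+wv:|w|\le1\}$ lies in $\Omega$ and $S$ has no zero on its boundary. This is possible because the zeros of $S$ are isolated on some complex line through $\xi_*$. With $\Pi(x)=x$ and $b=\xi_*+v$, the discs (\ref{eq:disc}) keep both properties for $\xi$ near $\xi_*$. Formula (\ref{eq:mean}) then holds with $M=D=J=1$, and $N_R\le L+2$.

\subsection{An Example with a Nonlinear Singular Equation}

\begin{example}[Lane--Emden Function]\label{ex:LE}
Let $\phi$ be the classical even power series solution of
\[
x\phi''+2\phi'+x\phi^3=0,\qquad\phi(0)=1,
\]
and let $r>0$ be such that the series converges for $|x|<r$. Here $S(x)=x$, so this equation does not meet the hypothesis of~\cite[Theorem~4]{Ohtsuka25}. Fix $0<b<r/2$. For $|\xi|<b/2$, the disc $x=(1-w)\xi+wb$, $|w|\le1$, lies in $\{|x|<r\}$, and $|x|\ge b-2|\xi|>0$ on its boundary. With $a_0=\phi(x)$ and $a_1=\phi'(x)$, and with the redundant coordinate $\phi''$ omitted, (\ref{eq:system}) becomes
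\begin{align*}
\dot w&=2\pi\ii\,w,\qquad \dot\beta=a_0,\\
\begin{bmatrix}\dot x\\ \dot a_0\\ \dot a_1\end{bmatrix}
&=2\pi\ii\,w\,(b-\xi)
\begin{bmatrix}1\\ a_1\\ -a_0^3-2a_1/x\end{bmatrix}.
\end{align*}
The initial state is $(w,\beta,x,a_0,a_1)=(1,0,b,\phi(b),\phi'(b))$. We have $\beta(1)=\phi(\xi)$ for all $|\xi|<b/2$, including the singular point $\xi=0$.
\end{example}

\section{AQ-FISCIDS Representations on Noncompact Sets}\label{sec:global}

The system in Theorem~\ref{th:main} depends on $K$. We now give three cases in which one system works on the whole domain. The first is the setting of~\cite{Ohtsuka25}, and the other two allow singular points.

For the second case we use the universal ODE of Bournez and Pouly~\cite{Bournez20}: there is a real polynomial vector field such that, for any continuous $g:\R\to\R$ and $\epsilon:\R\to(0,\infty)$, one of its trajectories $\gamma$ is defined on $\R$ and satisfies $|\gamma_1(t)-g(t)|\le\epsilon(t)$ for all $t$.

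\begin{theorem}[Representation on the Whole Domain]\label{th:global}
A DA function $\phi:X\to\R$ has an AQ-FISCIDS representation on all of $X$ in each of the following cases:
\begin{enumerate}
\item[(a)] $X$ is star-shaped at the origin and $\phi$ is nonsingular;
\item[(b)] $X\subset\R$ is an open interval and, for some choice of (\ref{eq:ADE}), $S$ has finitely many zeros in $X$;
\item[(c)] $X=\R^n$, $\phi$ extends to an entire function and, for some choice of (\ref{eq:ADE}), a nonzero polynomial $q$ vanishes at all complex zeros of $S$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Case (a) follows from~\cite[Theorem~4]{Ohtsuka25}, as stated in the Introduction, and Theorem~\ref{th:normal}.

In case (b), extend $\phi$ to a connected complex neighborhood of $X$. The zeros of $S$ there are isolated, so removing the nonreal ones leaves an open neighborhood of $X$. Hence there is a continuous $\epsilon:X\to(0,\infty)$ such that $\phi$ is holomorphic, and $S$ has only real zeros, on the simply connected domain
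\[
\Omega=\{x:\operatorname{Re}x\in X,\ |\operatorname{Im}x|<\epsilon(\operatorname{Re}x)\}.
\]

Write $X=(c_1,c_2)$. According to which endpoints are finite, let $\kappa$ solve $\kappa'=1$, $\kappa'=\kappa-c_1$, $\kappa'=c_2-\kappa$, or $\kappa'=(\kappa-c_1)(c_2-\kappa)$, with $\kappa(0)\in X$. Then $\kappa:\R\to X$ is an increasing bijection. Its inverse is a linear combination of $1$, $\xi$, and the logarithms of the distances to the finite endpoints. Since $|\log t|\le t+1/t$, there is a rational function $R$ without poles in $X$ such that, for every $\xi\in X$, the interval $(\kappa(-R(\xi)),\kappa(R(\xi)))$ contains $\xi$ and all zeros of $S$ in $X$.

Choose a trajectory $\gamma$ of the universal ODE with $0<\gamma_1(t)<\epsilon(\kappa(t))$ for all $t$, and put
\[
t(\tau)=R(\xi)\sin2\pi\tau,\qquad
x(\tau)=\kappa(t)-\ii\gamma_1(t)\cos2\pi\tau .
\]
This loop lies in $\Omega$ and meets the real axis only at $\kappa(\pm R(\xi))$. It runs from left to right below the axis and returns above it. Thus it avoids the zeros of $S$ and winds once around $\xi$, so
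\[
\phi(\xi)=\frac1{2\pi\ii}\int_0^1\frac{\phi(x(\tau))\,\dot x(\tau)}{x(\tau)-\xi}\,d\tau .
\]
Take as states $\sin2\pi\tau$, $\cos2\pi\tau$, $\kappa(t(\tau))$, $\gamma(t(\tau))$, $\alpha(x(\tau))$, and the running value of this integral. By the chain rule and (\ref{eq:closure}), they satisfy a system that is rational in the states and $\xi$, with nonvanishing denominators. Their initial values are independent of $\xi$ because $t(0)=0$. Theorem~\ref{th:normal} applies.

In case (c), choose $v\in\CC^n$ at which the highest homogeneous part of $q$ is nonzero, and let $e=\deg q$. The coefficient of $t^e$ in $q(x+tv)$ is a nonzero constant, and that of $t^j$ has degree at most $e-j$ in $x$. Therefore there is $c>0$ such that
\begin{align}
q(x+tv)\ne0\quad\text{whenever }|t|\ge c\max\{1,\|x\|\}.\label{eq:far}
\end{align}
Put $\lambda=1+\sum_j\xi_j^2\ge\|\xi\|$ and
\[
u_\xi(w)=(1-w)\xi+c\,w\,\bigl(1+\lambda(1-w)\bigr)v .
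\]
Then $u_\xi(0)=\xi$, and $u_\xi(1)=cv$ is independent of $\xi$. For $|w|=1$ we have $\operatorname{Re}(1-w)\ge0$, and hence
\begin{align*}
|1+\lambda(1-w)|&\ge\max\{1,\lambda|1-w|\}\\
&\ge\max\{1,\|(1-w)\xi\|\}.
\end{align*}
By (\ref{eq:far}), $S(u_\xi(w))\ne0$ on the unit circle. The states $w=e^{2\pi\ii\tau}$, $\alpha(u_\xi(w))$, and $\beta$, with $\dot\beta=\phi(u_\xi(w))$ and $\beta(0)=0$, thus satisfy a system (\ref{eq:rational}). The mean value property gives $\beta(1)=\phi(\xi)$, and Theorem~\ref{th:normal} applies again.
\end{IEEEproof}

If the equations (\ref{eq:ADE}) are linear with polynomial coefficients, then $S$ is a nonzero polynomial. Cases (b) and (c) therefore include all analytic solutions of such equations on an interval and all entire solutions in several variables. Case (b) also represents the function of Example~\ref{ex:LE} on all of $\R$. That even function extends analytically to $\R$ because $(\phi')^2/2+\phi^4/4$ is nonincreasing for $x>0$.

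Some restriction on the set is nevertheless needed in Theorem~\ref{th:main}.

\begin{theorem}[Failure on an Infinite Union of Intervals]\label{th:noncompact}
On $X=\bigcup_{k\ge1}(k-\frac14,k+\frac14)$, there is a nonsingular DA function that has no AQ-FISCIDS representation on $X$.
\end{theorem}

\begin{IEEEproof}
For $n=m=1$, the systems (\ref{eq:AQ}) of dimension $N$ are described by a finite number $d_N$ of real coefficients. Choose disjoint sets $I_N$ of positive integers with $d_N+1$ elements each. The coefficient vectors for which all inputs $k\in I_N$ give trajectories on $[0,1]$ form an open subset of $\R^{d_N}$. On this set, the terminal outputs define a smooth map into $\R^{d_N+1}$, whose image has measure zero.

For every $N$, choose $(c_k)_{k\in I_N}$ outside this image, and put $c_k=0$ for any remaining $k$. The function equal to $c_k$ on the $k$-th interval satisfies the nonsingular equation $\phi'=0$. By construction, no system of any dimension represents it.
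\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

On compact sets, the exact representation theorem of~\cite{Ohtsuka25} holds without nonsingularity and without star-shapedness once a drift is allowed, and the drift is necessary for each of these extensions. The representing system needs only one quadratic vector field, an additive input, and a linear output. Two classes of singular DA functions are also representable on their whole domains. It remains open whether every DA function on a connected open set has a single representation, already for functions on $\R$ with infinitely many singular points. Explicit dimension bounds in terms of $K$ and the differential equations are a second open problem.

\end{document}
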